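# A Short Convergence Proof for the Extended Adaptive Observer of Linear Systems with Overparametrization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Glushchenko and Lastochkin for an adaptive observer of the physical state and disturbance of an overparametrized linear system. The proof is one scalar integration and uses no Lyapunov function. As in the original work, the regressor is finitely exciting and a decaying filter transient is discarded. The adaptation threshold is chosen so that adaptation eventually stays on, and a necessary and sufficient condition is given for all other choices. An example shows that the theorem is false if the transient is simply retained. If its modes are added to the regressor, the same proof applies with nothing discarded, provided that the enlarged regressor is finitely exciting.

## I. Introduction

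Joint estimation of the state and parameters of a linear system goes back to *Carroll* and *Lindorff* [1] and to *Lüders* and *Narendra* [2]. *Kreisselmeier* [3] reduced it to a linear regression equation (LRE), and *Aranovskiy et al.* [4] showed how to mix such an equation into scalar ones. On this basis *Glushchenko* and *Lastochkin* [5] designed an observer of the physical state of a system whose matrices depend on unknown physical parameters. In [6] they extended it to disturbed systems, using filters of the kind studied by *Nikiforov* [7].

The proof of the main theorem of [6] has two parts. First, a chain of LREs is derived, and a positive lower bound on the regressor is carried along it. Second, the stability analysis of [5] is invoked. This analysis follows [8]: it uses a corollary of the Kalman–Yakubovich–Popov lemma and a quadratic form in the state and parameter errors. The later studies [9], [10] avoid this step by passing to a different, algebraic observer.

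In this paper the observer and the estimation law of [6] are kept, and both parts are shortened:

*i*) the scalar regressor cancels from the law, so it only has to be nonzero, which follows from Cramer's rule;

*ii*) the parameter error contains a factor $e^{-a\Lambda}$, where $\dot\Lambda$ is the norm of the matrix through which this error drives the state error. The stability analysis therefore reduces to $\int_0^\infty e^{-a\Lambda}d\Lambda=1/a$.

The explicit solution of the parameter error equation is standard [4], [8], and the gain acts much like nonlinear damping [11]. The contribution here is to insert this solution directly into the state error equation. No lemma of [5] or [6] is used.

Two qualifications apply to the theorem of [6]. It is obtained there after a filter transient has been discarded, and it needs the adaptation to remain active. Both are made explicit below, and neither can simply be dropped.

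Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $p=d/dt$, and $\chi_X$ is the characteristic polynomial of a matrix $X$. Two definitions are needed.

**Definition 1.** *A mapping $\mathcal F$ is heterogeneous with multiplier $\Pi$ if there are known functions $\mathcal T_{\mathcal F}$ and $\Pi$ such that, for all $\omega\ne0$ and all $x$,*
$$\mathcal T_{\mathcal F}(\omega,\omega x)=\Pi(\omega)\mathcal F(x),\qquad \det\Pi(\omega)\neq0. \tag{1}$$

This is the part of the definition in [6] that is needed here. There $\mathcal T_{\mathcal F}$ has a special form, and the bound $|\det\Pi(\omega)|\ge|\omega|^\ell$ is used.

**Definition 2.** *A signal $v$ is finitely exciting over $[t_\epsilon,t_e]$, written $v\in\mathrm{FE}$, if $\int_{t_\epsilon}^{t_e}vv^{\rm T}d\tau$ is positive definite.*

## II. Problem Statement

The setting is that of [6]. For $t\ge t_0$ the plant is
$$\dot x=A(\theta)x+B(\theta)u+D(\theta)\delta,\qquad y=C^{\rm T}x, \tag{2}$$
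where $x\in\mathbb R^n$. The scalars $u,y$ are measured. The parameter $\theta\in\mathbb R^{n_\theta}$ and the initial state are unknown.

**Assumption 1.** *The input $u$ is piecewise continuous, and $u$ and $x$ are bounded.*

**Assumption 2.** *The disturbance is bounded and satisfies $\delta=h_\delta^{\rm T}x_\delta$, $\dot x_\delta=\mathcal A_\delta x_\delta$, $x_\delta\in\mathbb R^{n_\delta}$, where $(h_\delta^{\rm T},\mathcal A_\delta)$ is a known observable pair.*

The extended state $x_e=\mathrm{col}\{x,x_\delta\}\in\mathbb R^{n_e}$ obeys
$$\dot x_e=\bar Ax_e+B_eu,\qquad y=C_e^{\rm T}x_e,\qquad \bar A=A_e+A_\delta, \tag{3}$$
$$A_e=\begin{bmatrix}A&Dh_\delta^{\rm T}\\0&0\end{bmatrix},\quad A_\delta=\begin{bmatrix}0&0\\0&\mathcal A_\delta\end{bmatrix},\quad B_e=\begin{bmatrix}B\\0\end{bmatrix},\quad C_e=\begin{bmatrix}C\\0\end{bmatrix}.$$
The matrices $A_e,B_e$ are known linear functions of a vector $\Theta_{AB}(\theta)$. Hence $A_ev+B_eu=\Phi^{\rm T}(v,u)\Theta_{AB}$ for a known $\Phi$ that is linear in $(v,u)$.

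**Assumption 3.** *The pair $(\bar A^{\rm T},C_e)$ is controllable. A Hurwitz matrix $\Gamma\in\mathbb R^{n_e\times n_e}$ is known such that $(B_e^{\rm T},\Gamma)$ is observable and $\Gamma$ has no eigenvalue in common with $\bar A$.*

The correction gain $L$ is defined by pole placement:
$$\bar A^{\rm T}M-M\Gamma=C_eB_e^{\rm T},\qquad M^{\rm T}L=B_e. \tag{4}$$
A classical theorem [12] states that, under the controllability, observability and spectral conditions of Assumption 3, the first equation has a unique solution $M$, and $M$ is nonsingular. Then $A_m=\bar A-LC_e^{\rm T}$ satisfies $A_m^{\rm T}M=M\Gamma$, so it is Hurwitz.

The observer is
$$\dot{\hat x}_e=\Phi^{\rm T}(\hat x_e,u)\hat\Theta_{AB}+A_\delta\hat x_e-\hat L\tilde y,\qquad \tilde y=C_e^{\rm T}\hat x_e-y. \tag{5}$$

**Goal.** With $\kappa=\mathrm{col}\{\Theta_{AB},L\}$, it is to be shown that the estimation law of [6] ensures
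$$\tilde x_e=\hat x_e-x_e\to0,\qquad \tilde\kappa=\hat\kappa-\kappa\to0\qquad\text{exponentially.} \tag{6}$$

## III. Main Result

Subsection A recalls how the LRE for $\kappa$ is formed in [6], and Subsection B states the convergence theorem.

### A. Parametrization

By Assumption 3 the plant is observable, so it has the canonical form
$$\dot\xi=A_0\xi+\psi_ay+\psi_bu+\psi_d\delta,\qquad y=C_0^{\rm T}\xi, \tag{7}$$
with known $A_0,C_0$. Let $\eta=\mathrm{col}\{\psi_a,\psi_b\}$. The following filters start from zero at $t_0$:
$$\begin{aligned}
\dot z&=A_Kz+Ky,&\qquad \dot F&=GF+Gly-lC_0^{\rm T}\dot z,\\
\dot\Omega&=A_K\Omega+I_ny,& \dot N&=GN-lC_0^{\rm T}\dot\Omega,\\
\dot P&=A_KP+I_nu,& \dot H&=GH-lC_0^{\rm T}\dot P.
\end{aligned} \tag{8}$$
Here $A_K=A_0-KC_0^{\rm T}$ and $G$ are Hurwitz. As in [6], $\beta^{\rm T}=h_\delta^{\rm T}\mathcal A_\delta M_\delta^{-1}$, where $M_\delta$ is a nonsingular solution of $M_\delta\mathcal A_\delta-GM_\delta=lh_\delta^{\rm T}\mathcal A_\delta$. Consequently,
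$$G+l\beta^{\rm T}=M_\delta\mathcal A_\delta M_\delta^{-1}. \tag{9}$$

For any signal $v$, let $v_f$ solve $\dot v_f=-k_1v_f+v$, $v_f(t_0)=0$, with $k_1>0$. Define
$$\bar q=y-C_0^{\rm T}z,\qquad \bar\varphi=\begin{bmatrix}\dot\Omega^{\rm T}C_0+N^{\rm T}\beta\\ \dot P^{\rm T}C_0+H^{\rm T}\beta\end{bmatrix},\qquad \nu=\bar q-k_1\bar q_f-\beta^{\rm T}(F_f+ly_f). \tag{10}$$
For $k_2>0$ and $t\ge t_\epsilon\ge t_0$, put
$$q=\int_{t_\epsilon}^te^{-k_2\tau}\bar\varphi_f\nu\,d\tau,\qquad \varphi=\int_{t_\epsilon}^te^{-k_2\tau}\bar\varphi_f\bar\varphi_f^{\rm T}d\tau. \tag{11}$$
Both are zero before $t_\epsilon$. (The dots over $q$ and $\varphi$ in [6, (12)] are a misprint; compare [10, (13)].)

**Lemma 1.** *The residual $r=\nu-\bar\varphi_f^{\rm T}\eta$ satisfies $d(p)r=0$, where $d(p)=(p+k_1)\chi_G(p)\chi_{A_K}(p)$ is a known Hurwitz polynomial.*

*The proof is given in Appendix A.*

Thus $r$ is a decaying transient of the filters. It is treated in one of two ways.

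**Setting I (that of [6]).** The transient is discarded in (11), that is, $q:=\varphi\eta$. This convention is adopted in [6, Appendix A] and underlies the identity $\dot{\hat\kappa}=-\gamma\mathcal M_\kappa^2\tilde\kappa$ in the statement of [6, Theorem 1]. The *excitation condition* is $\bar\varphi\in\mathrm{FE}$.

**Setting II (nothing is discarded).** Let the entries of $w$ form a basis of the solutions of $d(p)w=0$, and replace $\bar\varphi_f$ in (11) by $\mathrm{col}\{\bar\varphi_f,w\}$. The *excitation condition* is $\mathrm{col}\{\bar\varphi_f,w\}\in\mathrm{FE}$. Treating initial conditions as additional parameters in this way is taken from [5], [13].

Two hypotheses of [6] connect $\eta$ with $\Theta_{AB}$. In them $\psi_{ab}=\mathcal L_{ab}\eta\in\mathbb R^{n_\theta}$, where $\mathcal L_{ab}$ is known.

**Hypothesis 1.** *There are heterogeneous mappings $\mathcal G,\mathcal S$ with a common multiplier $\Pi_\theta$ such that $\mathcal G(\psi_{ab})$ is nonsingular and $\mathcal G(\psi_{ab})\theta=\mathcal S(\psi_{ab})$.*

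**Hypothesis 2.** *The mapping $\Theta_{AB}$ is heterogeneous, with multiplier $\Pi_\Theta$ and function $\mathcal T_\Theta$.*

Write $\mathrm{Cr}(R,b)=(\mathrm{adj}\{R\}b,\ \det R)$, and let $k(t)>0$ be a piecewise continuous amplifier. The signals of [6] are
$$\begin{aligned}
(\mathcal Y,\Delta)&=k\,\mathrm{Cr}(\varphi,q),\\
(\mathcal Y_\theta,\mathcal M_\theta)&=\mathrm{Cr}\big(\mathcal T_{\mathcal G}(\Delta,\mathcal L_{ab}\mathcal Y),\ \mathcal T_{\mathcal S}(\Delta,\mathcal L_{ab}\mathcal Y)\big),\\
(\mathcal Y_{AB},\mathcal M_{AB})&=\mathrm{Cr}\big(\Pi_\Theta(\mathcal M_\theta),\ \mathcal T_\Theta(\mathcal M_\theta,\mathcal Y_\theta)\big),\\
(\mathcal Y_L,\mathcal M_L)&=\mathrm{Cr}(\mathcal T_{\mathcal P},\mathcal T_{\mathcal Q}),\\
(\mathcal Y_\kappa,\mathcal M_\kappa)&=\mathrm{Cr}\big(\mathrm{bdiag}\{\mathcal M_{AB}I,\mathcal M_LI\},\ \mathrm{col}\{\mathcal Y_{AB},\mathcal Y_L\}\big).
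\end{aligned} \tag{12}$$
In Setting II only the first $2n$ entries of $\mathcal Y$ are kept.

To specify the fourth line, let $m=\mathcal M_{AB}$, and let $\mathsf A,\mathsf B$ be the values at $\mathcal Y_{AB}$ of the linear functions $\Theta_{AB}\mapsto A_e,B_e$. Then, following [6, Appendix B],
$$\begin{gathered}
W=I\otimes(\mathsf A+mA_\delta)^{\rm T}-m\Gamma^{\rm T}\otimes I,\\
\mathcal T_{\mathcal P}^{\rm T}=m\,\mathrm{vec}^{-1}\big\{\mathrm{adj}\{W\}\,\mathrm{vec}(C_e\mathsf B^{\rm T})\big\},\qquad \mathcal T_{\mathcal Q}=\det\{W\}\,\mathsf B.
\end{gathered} \tag{13}$$

**Lemma 2.** *Let Assumptions 1–3 and Hypotheses 1–2 hold. In either setting:*

*i) the excitation condition implies $\det\varphi(t)\ge\det\varphi(t_e)>0$ for $t\ge t_e$;*

*ii) whenever $\Delta(t)\ne0$, it holds that $\mathcal M_\kappa(t)\neq0$ and $\mathcal Y_\kappa(t)=\mathcal M_\kappa(t)\kappa$.*

*The proof is given in Appendix B.*

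Let $\Delta_{\min}$ and $\Delta_{\max}$ be the infimum and supremum of $\Delta$ over $t\ge t_e$. By part *i*), $\Delta_{\min}>0$ whenever the excitation condition holds and $\inf k>0$.

### B. Identification and Observation

Subtracting (3) from (5) gives
$$\dot{\tilde x}_e=A_m\tilde x_e+\phi^{\rm T}\tilde\kappa,\qquad \phi^{\rm T}=\begin{bmatrix}\Phi^{\rm T}(\hat x_e,u)&-\tilde yI_{n_e}\end{bmatrix}. \tag{14}$$
Since $\lambda_{\max}(\phi\phi^{\rm T})=\|\phi\|^2$, the estimation law of [6] with threshold $\rho>0$ is
$$\dot{\hat\kappa}=-\gamma\mathcal M_\kappa(\mathcal M_\kappa\hat\kappa-\mathcal Y_\kappa),\qquad
\gamma=\begin{cases}0,&\Delta<\rho,\\[2pt] \dfrac{\gamma_0\|\phi\|^2+\gamma_1}{\mathcal M_\kappa^2},&\Delta\ge\rho.\end{cases} \tag{15}$$

**Theorem 1.** *Let Assumptions 1–3 and Hypotheses 1–2 hold, let the excitation condition of Setting I or II be met, and let $\gamma_0,\gamma_1>0$. Suppose that either*

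*a) $\rho\le\Delta_{\min}$, or*

*b) $k$ is constant or nondecreasing, and $\rho<\Delta_{\max}$.*

*Then there is $t_\rho\ge t_e$ such that $\Delta\ge\rho$ on $[t_\rho,\infty)$, with $t_\rho=t_e$ in case a), and the solution of (5), (15) exists for all $t\ge t_0$.*

*Choose $\mu\in(0,\gamma_1)$ and $c$ such that $\|e^{A_mt}\|\le ce^{-\mu t}$ for $t\ge0$, and put $a=2\sqrt{\gamma_0(\gamma_1-\mu)}$. Then for all $t\ge t_\rho$*
$$\begin{aligned}
\|\tilde\kappa(t)\|&\le e^{-\gamma_1(t-t_\rho)}\|\tilde\kappa(t_\rho)\|,\\
\|\tilde x_e(t)\|&\le ce^{-\mu(t-t_\rho)}\big(\|\tilde x_e(t_\rho)\|+a^{-1}\|\tilde\kappa(t_\rho)\|\big).
\end{aligned} \tag{16}$$
*In particular, $\|\mathrm{col}\{\tilde x_e,\tilde\kappa\}\|\le\mathrm{const}\cdot e^{-\mu(t-t_e)}$ for all $t\ge t_e$.*

*The proof is given in Appendix C.*

In Setting I this is [6, Theorem 1] with explicit constants, and its proof consists of Appendices B and C only. Lemma 1 serves there just to identify what is discarded.

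For constant $k$, case b) covers the whole range $\rho\in[\Delta_{\min},\Delta_{\max})$ allowed in [6]. An arbitrary time-varying $k$ can push $\Delta$ below $\rho$ permanently and freeze the estimates. The next statement settles all remaining choices of $k$ and $\rho$.

**Proposition 1.** *In either setting, let Assumptions 1–3 and Hypotheses 1–2 hold, and let $\gamma_0,\gamma_1,\rho>0$ and $\tilde\kappa(t_0)\ne0$. Let $J(t)$ be the measure of $\{\tau\in[t_0,t]:\Delta(\tau)\ge\rho\}$. Then (6) holds if and only if $\liminf_{t\to\infty}J(t)/t>0$.*

*The proof is given in Appendix D.*

## IV. Example

This example shows that the convention of Setting I cannot be removed while keeping only the condition $\bar\varphi\in\mathrm{FE}$. Let $t_0=0$, $\theta\in\{1,2\}$, and
$$\dot x=\theta(-x+u+\delta),\qquad y=x,\qquad \mathcal A_\delta=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad h_\delta=\begin{bmatrix}1\\0\end{bmatrix}. \tag{17}$$
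Here $\Theta_{AB}=\psi_{ab}=\theta$. The hypotheses hold with $\mathcal G(\psi)=\psi$, $\mathcal S(\psi)=\psi^2$, $\Pi_\theta(\omega)=\omega^2$ and $\Pi_\Theta(\omega)=\omega$. Assumption 3 holds with $\Gamma$ the upper $3\times3$ Jordan block with eigenvalue $-3$.

Take
$$u=\cos t,\qquad \delta=\sin t+(\theta^{-1}-1)\cos t,\qquad x(0)=0.$$
Then $y=\sin t$ for both values of $\theta$, and Assumptions 1–2 hold.

By (8)–(10), $\bar\varphi$ is the response to $\mathrm{col}\{y,u\}$ of the filter $s(s^2+1)/\big(\chi_G(s)(s+K)\big)$. Its Laplace transform is therefore
$$\frac{\mathrm{col}\{s,\ s^2\}}{\chi_G(s)(s+K)}.$$
The two entries of $\bar\varphi$ are linearly independent analytic functions, so $\bar\varphi\in\mathrm{FE}$ over every interval, however large $t_\epsilon$ is.

Yet the two plants produce the same data. Any estimator driven by $u,y$ returns the same $\hat\Theta_{AB}$ for both, so (6) fails for at least one of them. The excitation comes entirely from filter transients, and the excitation condition of Setting II is violated.

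With $u=\sin2t$ instead, that condition is met. The plant gain $\theta/(\theta+2i)$ at frequency $2$ is not real, so the frequency-$2$ components of the two entries of $\bar\varphi_f$ are linearly independent, whereas $w$ has no such component. By analyticity, $\mathrm{col}\{\bar\varphi_f,w\}\in\mathrm{FE}$ over every interval.

## V. Conclusion

The convergence theorem of [6] has been derived from Cramer's rule and one scalar integration, with the filter transient discarded as in [6] and with adaptation eventually staying on. Compared with [5], [6], the proof needs neither the Kalman–Yakubovich–Popov lemma, nor a Lyapunov function, nor a lower bound on $\mathcal M_\kappa$. It also applies with nothing discarded if the transient modes are added to the regressor and the enlarged regressor is finitely exciting.

## Appendix

### A. Proof of Lemma 1

Put $\tilde\xi=\xi-z-\Omega\psi_a-P\psi_b$, $\zeta=F+ly+N\psi_a+H\psi_b$ and $f=C_0^{\rm T}\dot{\tilde\xi}$. Differentiation with the help of (7), (8), (10) gives
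$$(pI-A_K)\tilde\xi=\psi_d\delta,\qquad (pI-G)\zeta=lf,\qquad (p+k_1)r=f-\beta^{\rm T}\zeta. \tag{A1}$$
Together with the exosystem this is an autonomous linear system, so these signals are smooth. By the last two equations, the rank-one determinant formula and (9),
$$\chi_G(p)(p+k_1)r=\big(\chi_G(p)-\beta^{\rm T}\mathrm{adj}\{pI-G\}l\big)f=\chi_{G+l\beta^{\rm T}}(p)f=\chi_{\mathcal A_\delta}(p)f.$$
The first equation gives $\chi_{A_K}(p)f=pC_0^{\rm T}\mathrm{adj}\{pI-A_K\}\psi_d\delta$. Since $\chi_{\mathcal A_\delta}(p)\delta=0$, it follows that $d(p)r=0$. ∎

### B. Proof of Lemma 2

*i*) The matrix $\varphi(t)$ is positive semidefinite and nondecreasing, so it suffices to show that $\varphi(t_e)$ is positive definite. In Setting II this is immediate from the excitation condition. In Setting I, $v^{\rm T}\varphi(t_e)v=0$ forces $v^{\rm T}\bar\varphi_f\equiv0$ on $[t_\epsilon,t_e]$. Then $v^{\rm T}\bar\varphi=(p+k_1)v^{\rm T}\bar\varphi_f=0$ almost everywhere on this interval, whence $v=0$.

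*ii*) Say that a pair *represents* $v$ if it has the form $(\omega v,\omega)$ with $\omega\ne0$. By Cramer's rule, $\mathrm{Cr}(R,Rv)$ represents $v$ for every nonsingular $R$. This is applied to the five lines of (12) in turn.

1. In Setting I, $q=\varphi\eta$. In Setting II, Lemma 1 gives $r=w^{\rm T}c_r$ with a constant vector $c_r$, so $q=\varphi\,\mathrm{col}\{\eta,c_r\}$. As $\Delta\ne0$, the first pair represents $\eta$.
2. By (1), $\mathcal T_{\mathcal G}=\Pi_\theta(\Delta)\mathcal G(\psi_{ab})$ is nonsingular and $\mathcal T_{\mathcal S}=\mathcal T_{\mathcal G}\theta$. So the second pair represents $\theta$.
3. By (1), $\mathcal T_\Theta=\Pi_\Theta(\mathcal M_\theta)\Theta_{AB}$ with $\Pi_\Theta(\mathcal M_\theta)$ nonsingular. So the third pair represents $\Theta_{AB}$.
4. Hence $m\ne0$, $\mathsf A=mA_e$ and $\mathsf B=mB_e$. By (4), $W\mathrm{vec}\,M=\mathrm{vec}(C_e\mathsf B^{\rm T})$, and $W$ is nonsingular because $\bar A$ and $\Gamma$ have disjoint spectra. Thus $\mathcal T_{\mathcal P}=m\det\{W\}M^{\rm T}$ is nonsingular and $\mathcal T_{\mathcal Q}=\mathcal T_{\mathcal P}L$. So the fourth pair represents $L$.
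5. By steps 3 and 4, the fifth pair represents $\kappa$. ∎

### C. Proof of Theorem 1

In case a) take $t_\rho=t_e$. In case b) the function $\Delta=k\det\varphi$ is nondecreasing with limit $\Delta_{\max}>\rho$, so $t_\rho$ exists.

By Lemma 2 the regressor $\mathcal M_\kappa$ cancels in (15):
$$\dot{\tilde\kappa}=-g\tilde\kappa,\qquad g=\begin{cases}0,&\Delta<\rho,\\ \gamma_1+\gamma_0\|\phi\|^2,&\Delta\ge\rho.\end{cases} \tag{A2}$$
As $g$ is a nonnegative scalar, $\hat\kappa$ stays bounded. Then (5) is a linear equation with bounded coefficients, so the solution cannot escape in finite time.

For $t\ge t_\rho$ we have $g\ge\gamma_1$, which gives the first bound in (16). By the inequality of arithmetic and geometric means, also $g\ge\mu+a\|\phi\|$. With $\Lambda(t)=\int_{t_\rho}^t\|\phi\|\,d\tau$, this yields
$$\|\tilde\kappa(t)\|\le e^{-\mu(t-t_\rho)}e^{-a\Lambda(t)}\|\tilde\kappa(t_\rho)\|. \tag{A3}$$
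Insert (A3) into the variation-of-constants formula for (14):
$$\|\tilde x_e(t)\|\le ce^{-\mu(t-t_\rho)}\Big(\|\tilde x_e(t_\rho)\|+\|\tilde\kappa(t_\rho)\|\int_{t_\rho}^te^{-a\Lambda}\dot\Lambda\,d\tau\Big). \tag{A4}$$
The integral equals $(1-e^{-a\Lambda(t)})/a\le1/a$, which proves (16). The last claim follows because the errors are continuous on $[t_e,t_\rho]$. ∎

### D. Proof of Proposition 1

Equation (A2) and global existence hold for any $k$ and $\rho>0$, so $\tilde\kappa(t)=\exp\big(-\int_{t_0}^tg\,d\tau\big)\tilde\kappa(t_0)$. The state $x_\delta$ is bounded, because $\delta$ is bounded and the exosystem is observable. Hence $\|\phi\|\le b(1+\|\tilde x_e\|)$ for some constant $b$.

If (6) holds, then $\phi$ is bounded and $\int_{t_0}^tg\,d\tau\le\mathrm{const}\cdot J(t)$. Exponential decay of $\tilde\kappa$ then forces $\liminf J(t)/t>0$.

Conversely, let $\liminf J(t)/t>0$. Since $\int_{t_0}^tg\,d\tau\ge\gamma_1J(t)$, there are $\mu,b_1,c>0$ with $\|\tilde\kappa(t)\|\le b_1e^{-2\mu t}$ and $\|e^{A_mt}\|\le ce^{-\mu t}$. By (14), the function $v=e^{\mu t}\|\tilde x_e\|$ satisfies
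$$v(t)\le cv(t_0)+cbb_1\int_{t_0}^t\big(e^{-\mu\tau}+e^{-2\mu\tau}v(\tau)\big)d\tau.$$
By Gronwall's inequality $v$ is bounded, which gives (6). ∎

## References

[1] R. L. Carroll and D. P. Lindorff, "An adaptive observer for single-input single-output linear systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, pp. 428–435, 1973.

[2] G. Lüders and K. S. Narendra, "An adaptive observer and identifier for a linear system," *IEEE Trans. Autom. Control*, vol. 18, no. 5, pp. 496–499, 1973.

[3] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, no. 1, pp. 2–8, 1977.

[4] S. Aranovskiy, A. Bobtsov, R. Ortega, and A. Pyrkin, "Performance enhancement of parameter estimators via dynamic regressor extension and mixing," *IEEE Trans. Autom. Control*, vol. 62, no. 7, pp. 3546–3550, 2017.

[5] A. Glushchenko and K. Lastochkin, "Exponentially stable adaptive observation for systems parameterized by unknown physical parameters," arXiv:2212.08405, 2022.

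[6] A. Glushchenko and K. Lastochkin, "Extended adaptive observer for linear systems with overparametrization," arXiv:2301.06169, 2023.

[7] V. O. Nikiforov, "Observers of external deterministic disturbances. II. Objects with unknown parameters," *Autom. Remote Control*, vol. 65, no. 11, pp. 1724–1732, 2004.

[8] A. Glushchenko, K. Lastochkin, and V. Petrov, "Exponentially stable adaptive control. Part I. Time-invariant plants," *Avtomatika i Telemekhanika*, no. 4, pp. 62–99, 2022; arXiv:2203.06964.

[9] A. Glushchenko and K. Lastochkin, "Parameter estimation-based observer for linear systems with polynomial overparametrization," arXiv:2301.07342, 2023.

[10] A. Glushchenko and K. Lastochkin, "Parameter estimation-based extended observer for linear systems with polynomial overparameterization," arXiv:2302.13705, 2023.

[11] M. Krstić, I. Kanellakopoulos, and P. V. Kokotović, *Nonlinear and Adaptive Control Design*. New York: Wiley, 1995.

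[12] E. de Souza and S. P. Bhattacharyya, "Controllability, observability and the solution of $AX-XB=C$," *Linear Algebra Appl.*, vol. 39, pp. 167–188, 1981.

[13] R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer, and D. Dochain, "Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors," arXiv:2003.10952, 2020.
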